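# How wide must one hidden layer be to memorize your data? Tight bounds for quantized and separated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one hidden layer can fit any binary labels on $P$ distinct inputs using about $P$ units, and collinear inputs require that many. The classical way to do better assumes that the inputs are in general position, which discrete data seldom are. We determine the worst-case width, up to constant factors, for two broad classes of data, with no assumption on how the inputs or labels were generated. If every feature takes values in $\{0,\dots,q-1\}$ for a fixed $q$, the answer is $\Theta(P/\log^2P)$ threshold or ReLU units. In particular, every Boolean function of $n$ variables is computed by one hidden layer of width $O(2^n/n^2)$. This matches the counting lower bound and improves the classical construction by a factor of $n$. For real inputs whose largest and smallest distances have ratio at most $P^{1-\varepsilon}$, the answer is $\Theta(P/\log P)$. The proofs show that a sum of suitably chosen units, once added to noise, is close in relative entropy to pure noise. An exact identity then passes from random labels to arbitrary ones.

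## I. Introduction

One of the oldest questions about neural networks is how many units they need to fit a given dataset. For a single hidden layer, the standard constructions spend at least one weight per label. The standard lower bound counts the functions a network can express, and it allows each weight to carry about $\log P$ labels. For some inputs this extra factor cannot be used: alternating labels on a line need a new unit at almost every point. We show that the factor can be used once the inputs are quantized or mildly separated, at least to the point of matching the lower bound in the worst case.

Two examples illustrate what is at stake.

**Example 1.** *The dataset is the truth table of a Boolean function of $n$ variables, so $P=2^n$. A threshold unit can be described with about $n^2$ bits, and hence most functions need at least about $2^n/n^2$ hidden units. The classical construction lets each unit handle the $n$ neighbors of one vertex of the cube, and uses order $2^n/n$ units.*

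**Example 2.** *The dataset consists of $P$ completed questionnaires with yes/no answers, each carrying an arbitrary label. Some questions may be nearly redundant and some answers may be rare. Four records can form a parallelogram, so constructions that need general position do not apply. The data also lack the product structure of a truth table.*

We prove that $O(P/\log^2P)$ units suffice in both examples. Thus the lower bound in Example 1 is the truth, and no set of binary records is harder to memorize than a truth table of the same size, apart from a constant factor.

Section II sets up the problem and Section III reviews earlier work. Section IV states the results. Section V describes the geometry that lets two units store many labels, and gives a short deterministic solution to Example 1. Section VI explains the probabilistic argument needed for Example 2. The remaining proofs are in the Appendix.

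## II. A Model of Memorization

A dataset is a set $S\subset\mathbb R^N$ of $P\ge2$ points with a labeling $f:S\to\{0,1\}$. A network of *width* $K$ computes
$$F(x)=a_0+\sum_{k=1}^K a_k\,\sigma(\ell_k(x)),$$
where the $a_k$ are real and the $\ell_k$ are affine. The activation $\sigma$ is either the threshold $\mathbf 1\{u>0\}$ or the ReLU $\max\{u,0\}$.

The network *interpolates* $f$ if $F=f$ on $S$. It *classifies* $f$ if $\mathbf 1\{F>0\}=f$ on $S$, which is a weaker requirement. On a finite set a threshold unit is a difference of two ReLU units, so we state upper bounds only for interpolation by threshold networks.

**Two classes of inputs.** Write $[q]=\{0,\dots,q-1\}$. We call $S$ *quantized* if $S\subseteq[q]^N$, where $q$ is regarded as fixed. The *aspect ratio* of $S$ is its diameter divided by the smallest distance between two of its points. Logarithms are natural unless a base is shown.

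## III. Related Work

Any $P$ points can be classified with $P-1$ threshold units [1]. For points in general position, Baum [2] showed that $O(\lceil P/N\rceil)$ units suffice, by enclosing $N$ points at a time between two nearby hyperplanes. Bubeck et al. [3] extended this to ReLU networks. We also use units in pairs. Sontag [4] proved that shattering *all* sets in general position takes a number of parameters linear in $P$, so any further gain needs a different assumption.

Separation is the usual assumption in work on deeper networks, which can memorize with far fewer neurons [5]–[8]. Those constructions rely on the additional layers. For one hidden layer we know of no earlier $o(P)$ bound that covers all quantized sets, or all separated sets.

For Boolean functions, Nechiporuk and Lupanov showed that threshold circuits of unrestricted depth need $\Theta(\sqrt{2^n/n})$ gates; see [9]. For one hidden layer, counting gives $\Omega(2^n/n^2)$, and Lupanov's partition of the cube into spheres gives $O(2^n/n)$. These are the best earlier bounds known to us.

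The factor $\log P$ comes from Cover's count of linear dichotomies [10]. It is known to appear in the VC dimension [11] and in the number of functions a network computes [12]. Such results show that *some* large set is shattered, whereas we need this for *every* set in a class. A separate literature asks how much of the counting bound is attained when both inputs and labels are random [13]–[15].

Our tools have several sources. The entropy calculation is a soft-covering argument in the tradition of Wyner [16], applied in small steps as in Rödl's nibble method. We convert entropy into a bound on expectations using Marton's inequality [17], in the variational form that Russo and Zou [18] use to bound selection bias. The geometric part uses bounds on additive energy [19], [20], and a merging argument familiar from two-query locally decodable codes and fractional Sylvester–Gallai theorems [21], [22].

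## IV. Bounding the Width Needed to Memorize

**Quantization saves two logarithms.** Our main result holds in every dimension and for every labeling.

**Proposition 1.** *For each $q\ge2$ there is a constant $C_q$ such that every labeling of every $P$-point set $S\subseteq[q]^N$ is interpolated by a threshold network of width at most*
$$C_q\,\frac{P}{\log^2P}.$$

**Separation saves one logarithm.** Equally spaced points on a line have aspect ratio $P-1$ and need linear width. Any polynomially smaller aspect ratio removes this obstruction.

**Proposition 2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that every labeling of every $P$-point set of aspect ratio at most $P^{1-\varepsilon}$ is interpolated by a threshold network of width at most*
$$C_\varepsilon\,\frac{P}{\log P}.$$

**Counting shows that both bounds are tight.** The following statement is standard.

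**Proposition 3.** *If threshold or ReLU networks of width $K$ classify every labeling of a $P$-point set in $\mathbb R^d$, then*
$$K\ge\frac{P-1}{(2d+2)\log_2P}.$$

To match Proposition 1, take $P$ points of $\{0,1\}^d$ with $d=\lceil\log_2P\rceil$. To match Proposition 2, fix $d>1/(1-\varepsilon)$ and take $P$ points of a $d$-dimensional grid of side $\lceil P^{1/d}\rceil$. Their aspect ratio is at most $\sqrt d\,P^{1/d}$, which is below $P^{1-\varepsilon}$ for large $P$.

**Corollary 1.** *The least width at which one hidden layer of threshold units, or of ReLU units, classifies every Boolean function of $n$ variables is $\Theta(2^n/n^2)$.*

**The bound extends to longer labels.**

**Corollary 2.** *For fixed $q$, the worst-case width of a threshold network interpolating labels in $\{0,\dots,2^b-1\}$ on $P$ quantized inputs is $\Theta\big(P\min\{1,b/\log^2P\}\big)$.*

## V. When can two units store many labels? The role of flats

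### A. Pairs and flats

A *pair* is a function of the form $\mathbf 1\{\ell>0\}-\mathbf 1\{\ell'>0\}$ with $\ell,\ell'$ affine. For $f:S\to\mathbb R$, the *cost* $c_S(f)$ is the least number of pairs whose linear span on $S$ contains $f$. Width $2c_S(f)$ suffices to interpolate $f$. Cost is subadditive, and it does not increase when $f$ is multiplied by a scalar.

A *flat* of $S$ is the intersection of $S$ with an affine subspace. We count the empty set as a flat.

**Lemma 1.** *If $f$ vanishes outside a flat $T$ of $S$, then $c_S(f)\le c_T(f|_T)$. In particular, the indicator of a flat has cost at most one, and changing a function at one point changes its cost by at most one.*

*Proof.* Choose an affine function $\varphi$ that vanishes on $T$ and nowhere else on $S$. Add a large multiple of $\varphi$ to both $\ell$ and $\ell'$. This leaves the pair unchanged on $T$ and makes it zero on $S\setminus T$. The last two claims follow because the constant $1$ is a pair and singletons are flats. ∎

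### B. The full cube

Example 1 has a direct solution, which begins with Lupanov's method of grouping the columns of a truth table by pattern. Let $n$ be large, let $s\in(n/10,n/5]$ be a power of two, and put $d=\lfloor n/10\rfloor$. Write the input as $(x,y)\in\{0,1\}^s\times\{0,1\}^{n-s}$.

A *sphere* is the set of $s$ neighbors of a vertex of $\{0,1\}^s$. This cube splits into $2^s/s$ spheres: index the coordinates by $\mathbb F_2^{\log_2s}$ and use the centers $a$ with $\sum_i a_i\,i=0$. An affine combination of distinct unit vectors is binary only if it equals one of them. Hence every subset of a sphere is a flat.

Fix a sphere $\Sigma$. For $U\subseteq\Sigma$, let $Y_U$ be the set of $y$ for which $\{x\in\Sigma:f(x,y)=1\}=U$. By the Sauer–Shelah lemma, any set of more than $2^{n/2}$ vectors $y$ shatters some $d$ coordinates. Such a set contains $d$ vectors that restrict to the unit vectors on those coordinates, and these $d$ vectors form a flat. Removing such flats repeatedly splits $Y_U$ into at most $|Y_U|/d+2^{n/2}$ flats, including the leftover singletons.

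A product of flats is a flat. Summing over $U$ and $\Sigma$, we partition $f^{-1}(1)$ into at most
$$\frac{2^s}{s}\Big(\frac{2^{n-s}}{d}+2^{s+n/2}\Big)\le(100+o(1))\frac{2^n}{n^2}$$
flats. With Lemma 1, this proves the upper bound in Corollary 1.

### C. Stacks

A general dataset need not contain products, so we use a weaker structure. A *$(D,M)$-stack* is a disjoint union $G=X_1\cup\dots\cup X_D$ of $M$-point sets, called *layers*, such that each indicator $\mathbf 1_{X_i}$ is the restriction to $G$ of an affine function. On a stack, a single unit can use a different bias in every layer.

**Proposition 4.** *For each $\varepsilon\in(0,1)$ there are constants $C$ and $M_0$ with the following property. Let $G$ be a $(D,M)$-stack with $M\ge M_0$ and $D\le\log M$, whose layers have aspect ratio at most $M^{1-\varepsilon}$. Then*
$$c_G(\mathbf 1_A)\le C\,\frac{M}{\log M}\qquad\text{for every }A\subseteq G.$$

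Each pair therefore accounts for order $D\log M$ labels. The case $D=1$ gives Proposition 2.

### D. Finding stacks in arbitrary data

For Proposition 1 we want stacks that are flats of $S$, with both $D$ and $\log M$ of order $\log P$. Their layers will be groups of points that share a prefix. The next lemma supplies suitable prefixes.

**Lemma 2.** *For each $q\ge2$ there is $\kappa\in(0,1/12)$ such that the following holds for large $P$. Suppose $A\subseteq B\subseteq[q]^r$, where $r$ is arbitrary, $|B|\le P$ and $|A|\ge P^{1-\kappa}$. If $(2q)^{2D}\le P^\kappa$, then $A$ contains $D$ affinely independent points that form a flat of $B$.*

This will handle the part of the data that lies in a subspace of low dimension. In the remaining part we find large flats directly.

**Lemma 3.** *Let $P$ be large and $L=\log P$. Let $S\subset\mathbb R^N$ have $P$ points, and let $A\subseteq S$ have at least $P/L^2$ points. Suppose every affine subspace of dimension at most $L^7$ contains fewer than $P/(2L^5)$ points of $A$. Then $A$ contains a flat of $S$ with at least $L^2$ points.*

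## VI. Fitting arbitrary labels via randomization

Fix a stack as in Proposition 4, with $M$ large in terms of $\varepsilon$. Put $L=\log M$ and $\eta=M^{-\varepsilon/10}$, and write $c=c_G$.

### A. Random windows

Sort each layer along a common random direction. One pair can select a window of consecutive points in every layer. The next lemma says that two independent selections overlap about as little as uniformly random sets do.

**Lemma 4.** *Let $1\le t\le L$ be an integer, and let $z\ge2$ satisfy $z^t\le M^{\varepsilon/10}$. There is a random set $J\subseteq G$ of size exactly $Dt$ such that:*

1. *$\mathbf 1_J$ is a pair plus a function that is constant on each layer;*
2. *for every possible value $J'$ of $J$,*
$$\mathbf E\,z^{|J\cap J'|}\le1+(1+\eta)(z-1)\frac{Dt^2}{M}.$$

### B. Noise is cheap to represent

A *Poisson field of intensity $\lambda$ on $A\subseteq G$* has independent $\mathrm{Poisson}(\lambda)$ values on $A$ and is zero elsewhere. Let $h(\lambda)$ be the expected cost of such a field on all of $G$.

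Add some independent windows to a Poisson field. Using Lemma 4, we show that the result is close in relative entropy to a Poisson field of slightly larger intensity. Cost is insensitive to any one coordinate, so the two have nearly the same expected cost. We can therefore raise the intensity while paying only a constant per window.

**Lemma 5.** *With $C_1=180/\varepsilon+1$, we have $h(\lambda)\le C_1\sqrt\lambda\,M/L$ for all $\lambda\in(0,1]$.*

### C. From noise to a prescribed set

Fix $A\subseteq G$. Let $U,U',W$ be independent Poisson fields of intensity $\lambda/2$, the first two on $A$ and the third on $G\setminus A$. Then
$$U+U'=(U+W)+(U'+W)-2W. \tag{1}$$
The left side has intensity $\lambda$ on $A$. Each bracket on the right is a Poisson field on all of $G$, to which Lemma 5 applies. The last term is again supported on an arbitrary set, but its intensity has been halved.

Iterating this random self-reduction gives a convergent series. A final step, given in the Appendix, replaces Poisson values by indicators.

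## VII. Discussion

One hidden layer needs $\Theta(P/\log^2P)$ units in the worst case over quantized inputs, and $\Theta(P/\log P)$ units over inputs of aspect ratio at most $P^{1-\varepsilon}$. In both classes, the counting bound for a low-dimensional grid gives the right answer.

The results have some limitations. Our constants are large, and we have not determined their best dependence on $q$ or $\varepsilon$. We do not control the size of the weights. The construction for the full cube is explicit, but the general argument proves only existence, and an efficient algorithm would be of interest. We also do not know whether $O(P/\log^2P)$ units suffice for all real inputs of bounded aspect ratio, since such inputs need not contain exact stacks.

## Appendix A: Overview of the Appendix

Appendix B proves Lemmas 4 and 5, and then Propositions 4 and 2. Appendix C proves Lemmas 2 and 3 and Proposition 1. Appendix D contains the counting arguments. Lemma 1 always gives $c_S(f)\le P$, so bounded values of $P$ can be absorbed into the constants.

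## Appendix B: Proofs for Stacks

Throughout this appendix $L=\log M$ and $g=|G|=DM$. We use the following consequence of the bounded-differences inequality and the variational formula for relative entropy.

**Fact 1** ([17]; see also the proof of Proposition 1 in [18]). *Let $\mathbf Q$ be a product distribution on $\mathbb Z^g$. Let $\psi$ change by at most one when a single coordinate changes. Then every distribution $\mathbf R$ satisfies*
$$|\mathbf E_{\mathbf R}\psi-\mathbf E_{\mathbf Q}\psi|\le\sqrt{g\,\mathrm{KL}(\mathbf R\,\|\,\mathbf Q)/2}.$$

### A. Windows rarely overlap: Proof of Lemma 4

Draw a standard Gaussian vector $w$ and sort each layer by $w\cdot x$. Ties have probability zero. Independently in each layer, choose one of the $M$ cyclic intervals of length $t$ uniformly at random. Let $J$ be the union of these windows. Given $w$, each point lies in $J$ with probability $p=t/M$.

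In layer $i$, put $\alpha_i$ just below the projection of the window's first point, and $\beta_i$ just above that of its last point. On $X_i$, the function
$$\mathbf 1\{w\cdot x>\alpha_i\}-\mathbf 1\{w\cdot x>\beta_i\}$$
equals $\mathbf 1_J$ if the window does not wrap around, and $\mathbf 1_J-1$ if it does. The functions $\sum_i\alpha_i\mathbf 1_{X_i}$ and $\sum_i\beta_i\mathbf 1_{X_i}$ are affine on $G$. This proves property 1.

**Two points in one window.** Fix a layer with minimum distance $\delta$, and put $\tau=M^{-\varepsilon/2}$. By the Gaussian maximal inequality, the range of $w\cdot x$ over this layer has expected length at most $3\delta M^{1-\varepsilon}\sqrt L$.

Call a window *wide* if its projection has diameter greater than $\delta\tau$. Fewer than $t$ windows wrap around. The diameters of the others sum to at most $t$ times the range. Hence
$$\mathbf P(\text{wide})\le t/M+3t\sqrt L\,\tau\le4L^2\tau.$$

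For distinct $x,y$ in the layer, let $\pi(x,y)=\mathbf P(x,y\in J)$. Let $\pi'(x,y)$ be the probability that this happens and the window is wide. Since $\mathbf P(|w\cdot(x-y)|\le\delta\tau)\le\tau$, we have $\pi\le p\tau+\pi'$. Also $\pi\le p$. Summing over distinct $x,y$ in the layer gives
$$\sum\pi^2\le p\tau\sum\pi+p\sum\pi'\le pt^2(\tau+4L^2\tau)\le5tpL^3\tau.$$

For a possible value $J'$ of $J$, define
$$Q(J')=\sum_i\ \sum_{x\ne y\in J'\cap X_i}\pi(x,y).$$
The preceding bound gives $\mathbf E\,Q(J)\le5DtpL^3\tau$. Call $J'$ *good* if $Q(J')\le Dtp\,M^{-\varepsilon/4}$. By Markov's inequality, $J$ is good with probability at least $1-5L^3M^{-\varepsilon/4}$.

**The overlap with a good set.** Fix a good $J'$ and put $a_i=|J\cap J'\cap X_i|$. Given $w$, the $a_i$ are independent and have mean $tp$. Define
$$u(w)=\sum_i\mathbf E[z^{a_i}-1\mid w].$$
Then $u(w)\le Dz^ttp\le M^{-1/2}$ for every $w$. The inequality $z^{a_i}-1\le(z-1)a_i+z^t\mathbf 1\{a_i\ge2\}$ also gives
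$$\mathbf E\,u(w)\le(z-1)Dtp+z^tQ(J')\le(z-1)Dtp\,(1+M^{-3\varepsilon/20}).$$
By conditional independence,
$$\mathbf E[z^{|J\cap J'|}-1]\le\mathbf E[e^{u(w)}-1]\le e^{1/\sqrt M}\,\mathbf E\,u(w).$$

Finally, condition $J$ on being good. The variable $z^{|J\cap J'|}-1$ is nonnegative, so its expectation grows by a factor of at most $(1-5L^3M^{-\varepsilon/4})^{-1}$. For large $M$, the product of the three error factors is at most $1+\eta$. The conditioned set has both required properties. ∎

### B. Raising the intensity: Proof of Lemma 5

By Lemma 1, $h(\lambda')\le h(\lambda)+g(\lambda'-\lambda)$ whenever $\lambda'\ge\lambda\ge0$. In particular, $h(\lambda)\le LM\lambda\le\sqrt\lambda\,M/L$ for $\lambda\le L^{-4}$.

Now let $L^{-4}\le\lambda\le1$, and set
$$t=\Big\lceil\frac{\varepsilon\sqrt\lambda\,L}{20}\Big\rceil,\qquad k=\lceil\eta M\rceil,\qquad\gamma=\frac{kt}{M},\qquad\mu=\lambda+\gamma,\qquad z=1+\frac{\mu}{\lambda^2}.$$
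For large $M$ we have $\eta\le\gamma\le2L\eta\le\lambda$, and hence $2\le z\le3/\lambda$. Since $\sqrt\lambda\log(3/\lambda)\le1.3$,
$$z^t\le3L^4M^{1.3\varepsilon/20}\le M^{\varepsilon/10}.$$
Thus Lemma 4 applies. We will prove
$$h(\lambda+\gamma)\le h(\lambda)+3k. \tag{2}$$

**The two distributions.** Let $\xi=\sum_{j\le k}\mathbf 1_{J_j}$, where the $J_j$ are independent copies of the set in Lemma 4. Then $\sum_x\xi_x=\gamma g$. Each layer is a flat of $G$, so $c(\xi)\le k+D$.

Let $\mathbf R$ be the law of $\xi$ plus an independent Poisson field of intensity $\lambda$ on $G$. Let $\mathbf Q$ be the law of a Poisson field of intensity $\mu$ on $G$. By Lemma 1 and Fact 1,
$$h(\mu)\le h(\lambda)+k+D+\sqrt{g\,\mathrm{KL}(\mathbf R\,\|\,\mathbf Q)/2}. \tag{3}$$

**The relative entropy.** Write $(y)_a=y(y-1)\cdots(y-a+1)$. Given $\xi$, the likelihood ratio with respect to $\mathbf Q$ is
$$\Lambda_\xi(y)=\prod_{x\in G}e^\gamma(\lambda/\mu)^{y_x}\lambda^{-\xi_x}(y_x)_{\xi_x}.$$
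Put $\nu=\lambda^2/\mu$, so that $z=1+1/\nu$. For $Y\sim\mathrm{Poisson}(\nu)$,
$$\mathbf E[(Y)_a(Y)_b]=\nu^{a+b}\sum_j\binom aj\binom bj j!\,\nu^{-j}\le\nu^{a+b}z^{ab}.$$
The inequality holds because $\binom aj\binom bj j!$ counts the $j$-edge matchings in a complete bipartite graph with $ab$ edges, and so is at most $\binom{ab}j$.

Since $2\gamma-\mu+\nu=\gamma^2/\mu$, any two values $\xi,\xi'$ satisfy
$$\mathbf E_{\mathbf Q}[\Lambda_\xi\Lambda_{\xi'}]\le e^{\gamma^2g/\mu}(\lambda/\mu)^{2\gamma g}z^{\langle\xi,\xi'\rangle}\le e^{-\gamma^2g/\mu}z^{\langle\xi,\xi'\rangle}.$$
Let $\xi'$ be an independent copy of $\xi$. Two applications of Jensen's inequality, followed by Lemma 4, give
$$\begin{aligned}
\mathrm{KL}(\mathbf R\,\|\,\mathbf Q)
&\le\mathbf E_\xi\log\mathbf E_{\xi'}\mathbf E_{\mathbf Q}[\Lambda_\xi\Lambda_{\xi'}]\\
&\le-\frac{\gamma^2g}{\mu}+k\,\mathbf E_\xi\log\mathbf E_{J'}z^{\langle\xi,\mathbf 1_{J'}\rangle}\\
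&\le-\frac{\gamma^2g}{\mu}+k\log\mathbf E_{J'}\Big[\big(\mathbf E_Jz^{|J\cap J'|}\big)^k\Big]\\
&\le\gamma^2g\Big(\frac{(1+\eta)\mu}{\lambda^2}-\frac1\mu\Big).
\end{aligned}$$
Put $\theta=\gamma/\lambda\in[\eta,1]$. The last bracket is at most
$$\frac{(1+\eta)(1+\theta)-(1-\theta)}{\lambda}\le\frac{4\theta}{\lambda}.$$
The square root in (3) is therefore at most
$$\frac{g\gamma\sqrt{2\gamma}}{\lambda}=\frac{kDt\sqrt{2\gamma}}{\lambda}\le kL^6\sqrt{4L\eta}\le k.$$
Since $D\le k$, this proves (2).

**Summing the steps.** Using $\gamma\le\lambda$,
$$3k=\frac{3M\gamma}{t}\le\frac{60}{\varepsilon}\frac ML\frac{\gamma}{\sqrt\lambda}\le\frac{180}{\varepsilon}\frac ML\big(\sqrt{\lambda+\gamma}-\sqrt\lambda\big).$$
Start at intensity $L^{-4}$ and apply (2) repeatedly. The sum telescopes, so $h(\lambda)\le(180/\varepsilon)\sqrt\lambda\,M/L$ at every intensity visited.

Any other $\lambda\in[L^{-4},1]$ exceeds a visited intensity by at most $2L\eta$. This adds at most $2gL\eta\le M/L^3\le\sqrt\lambda\,M/L$ to the cost. ∎

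### C. Arbitrary labels: Proof of Propositions 4 and 2

Let $H(\lambda)$ be the largest expected cost of a Poisson field of intensity $\lambda$ on a subset of $G$. Identity (1) gives
$$H(\lambda)\le2h(\lambda/2)+H(\lambda/2).$$
Also $H(\lambda)\le g\lambda$, which tends to zero with $\lambda$. Lemma 5 therefore implies, for $\lambda\le1$,
$$H(\lambda)\le2\sum_{j\ge1}h(2^{-j}\lambda)\le5C_1\sqrt\lambda\,M/L.$$

Fix $A\subseteq G$. Let $A_\rho$ retain each point of $A$ independently with probability $\rho$, and define
$$b(\rho)=\mathbf E\,c(\mathbf 1_{A_\rho}),\qquad b^*=\sup_{0<\rho\le1/8}\frac{b(\rho)}{\sqrt\rho}.$$
The supremum is finite because $b(\rho)\le g\rho$.

For $\rho\le1/8$, put $\lambda=-\log(1-\rho)\le8\rho/7\le1/7$. Let $Y$ be a Poisson field of intensity $\lambda$ on $A$. Pointwise,
$$\mathbf 1\{Y\ge1\}=Y-\sum_{j\ge2}\mathbf 1\{Y\ge j\}.$$
The set $\{Y\ge j\}$ has the law of $A_{\rho_j}$, where $\rho_1=\rho$ and $\rho_{j+1}\le(\lambda/2)\rho_j\le\rho_j/14$. Consequently
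$$b(\rho)\le H(\lambda)+b^*\sqrt\rho\sum_{i\ge1}14^{-i/2}\le\Big(6C_1\frac ML+\frac{b^*}2\Big)\sqrt\rho.$$
It follows that $b^*\le12C_1M/L$.

Now color the points of $A$ independently and uniformly with eight colors. Each color class has the law of $A_{1/8}$, so
$$c(\mathbf 1_A)\le8b(1/8)\le34C_1M/L.$$
This proves Proposition 4. Any $P$-point set is a $(1,P)$-stack, so Proposition 2 follows. ∎

## Appendix C: Proofs for Quantized Inputs

In this appendix $L=\log P$. Every affine subspace of dimension $d$ projects injectively onto some $d$ coordinates. Hence it contains at most $m^d$ vectors whose coordinates all lie in a given set of $m$ numbers. We also need the following bound on additive energy.

**Fact 2** (Kane and Tao [19] for $q=2$; Shao [20] in general). *For each $q\ge2$ there is $\kappa\in(0,1/12)$ such that, for every $r$ and every $B\subseteq[q]^r$, the equation $x-x'=y-y'$ has at most $|B|^{3-12\kappa}$ solutions in $B^4$.*

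### A. Independent flats: Proof of Lemma 2

Take $\kappa$ from Fact 2.

**Nested subgrids.** Let $F_D=[q]^r$. Given $F_j$, fix further coordinates one at a time, each to a most common value among the remaining points of $A$. Stop when at most half of $A\cap F_j$ remains, and call the resulting subgrid $F_{j-1}$. At least a $1/(2q)$ fraction remains at that moment. Hence the sets $A_j=A\cap(F_j\setminus F_{j-1})$ satisfy
$$|A_j|\ge(2q)^{-D}|A|\ge P^{1-2\kappa}\qquad(1\le j\le D).$$

**Popular maps.** Let $R$ be the set of ratios of nonzero integers of absolute value less than $q$. Consider the maps $\phi(x)=sx+u$ with $s\in R$ and $u\in\mathbb R^r$, other than the identity. Call $\phi$ *popular* if it sends at least $P^{1-4\kappa}$ points of $B$ into $B$.

For fixed $s$,
$$\sum_u\big|\{x\in B:sx+u\in B\}\big|^2$$
is the number of solutions of $s(x-x')=y-y'$ in $B^4$. By Cauchy–Schwarz and Fact 2, this is at most $P^{3-12\kappa}$. So there are at most $|R|P^{1-4\kappa}$ popular maps.

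**The construction.** We choose $x_j\in A_j$ in order, so that the affine hull $H_j$ of $x_1,\dots,x_j$ satisfies:

- (a) $H_j\cap B=\{x_1,\dots,x_j\}$;
- (b) $\phi(x_1)\notin H_j$ for every popular $\phi$.

Each map has at most one fixed point, so $x_1$ can be chosen.

Let $j\ge2$, and consider a candidate $x\in A_j$. Some coordinate is constant on $F_{j-1}$ and takes a different value at $x$. That coordinate is also constant on $H_{j-1}$, so $x\notin H_{j-1}$. Let $H$ be the affine hull of $H_{j-1}$ and $x$.

Suppose (b) fails for $H$. Then $\phi(x_1)\in H\setminus H_{j-1}$ for a popular $\phi$, and this $\phi$ determines $H$. Each such $H$ contains at most $q^D$ candidates. Thus at most $|R|q^DP^{1-4\kappa}$ candidates fail (b).

Suppose (a) fails. Then $H\setminus H_{j-1}$ contains a point $y\in B$ other than $x$. Write
$$y=x_1+s(x-x_1)+v,$$
where $s\ne0$ and $v$ lies in the direction space $V$ of $H_{j-1}$. Reading the coordinate identified above shows that $s\in R$.

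Let $\phi$ be the map with this $s$ and with $u=y-sx$. It sends $x$ to $y$, so it is not the identity. It sends $x_1$ into $H_{j-1}$, so it is not popular. Its vector $u$ lies in $(1-s)x_1+V$, and each coordinate of $u$ belongs to the set $[q]-s[q]$ of at most $q^2$ numbers. There are therefore at most $|R|q^{2D}$ such maps, and each accounts for fewer than $P^{1-4\kappa}$ candidates.

In total, at most $2|R|P^{1-3\kappa}$ candidates fail. For large $P$ this is less than $|A_j|$, so $x_j$ can be chosen. ∎

### B. Large flats: Proof of Lemma 3

Put $\Delta=P/L^5$. For a flat $T$ of $S$ contained in $A$, let
$$O(T)=\{x\in A\setminus T:\ T\cup\{x\}\text{ is a flat of }S\}.$$
Join distinct $x,z\in O(T)$ by an edge if $T\cup\{x,z\}$ is not a flat.

We claim that if $|T|<L^2$ and $O(T)$ is nonempty, then some vertex has degree less than $\Delta$. This proves the lemma. Indeed, start from $T=\emptyset$, for which $O(T)=A$, and repeatedly add such a vertex to $T$. Each step removes at most $\Delta+1$ points from $O(T)$, and $L^2(\Delta+1)<|A|$.

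To prove the claim, suppose every degree is at least $\Delta$. Identify each point $x$ with the vector $(x,1)$, and work modulo the linear span of $T$. Each $x\in O(T)$ is then nonzero and is parallel to no other point of $S\setminus T$.

**Distinct witnesses.** Fix $x\in O(T)$. For each neighbor $z$, the plane spanned by $x$ and $z$ contains a third point $y_x(z)$ of $S\setminus T$. Necessarily
$$y_x(z)=\alpha x+\beta z\qquad\text{with }\alpha\beta\ne0.$$
We can make $z\mapsto y_x(z)$ injective. Distinct planes through $x$ share only multiples of $x$, so they have distinct witnesses. If one plane contains several neighbors, arrange them in a cycle and let each use the next as its witness.

**Merging classes.** Let $W$ be a linear subspace of the quotient, of dimension at most $5L^6$. Partition $O(T)\setminus W$ into classes according to $\mathrm{span}(W,x)$.

Since $L^2+5L^6+1\le L^7$, the space $\mathrm{span}(W,x)$ contains fewer than $\Delta/2$ points of $A$. So at least $\Delta/2$ neighbors $z$ of $x$ lie outside it. For each of them, adding $y_x(z)$ to $W$ merges the classes of $x$ and $z$.

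Thus adding a uniformly random point of $S$ to $W$ merges any given class with another with probability at least $1/(2L^5)$. Classes can merge or be absorbed into $W$, but they never split. Hence some choice of point multiplies the number of classes by at most $1-1/(4L^5)$.

Start from $W=\{0\}$, with at most $P$ classes. After at most $\lfloor5L^6\rfloor$ steps no class remains, so $O(T)\subseteq W$. But $|O(T)|>\Delta$, which contradicts the hypothesis on $A$. ∎

### C. Proof of Proposition 1

Let $P$ be large in terms of $q$, and let $A=f^{-1}(1)$.

**Splitting the data.** Repeatedly select an affine subspace of dimension at most $L^7$ that contains at least $P/(2L^5)$ points of $S$ not yet covered. This stops after at most $2L^5$ selections. Let $\Phi$ be the affine hull of the selected subspaces, and put $S_0=S\cap\Phi$. If nothing is selected, let $S_0$ be empty. The dimension $r$ of $\Phi$ is at most $4L^{12}$.

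Every subset of $A\setminus S_0$ with at least $P/L^2$ points satisfies the hypothesis of Lemma 3. We can therefore partition $A\setminus S_0$ into flats of $S$ of size at least $L^2$ and fewer than $P/L^2$ singletons. This gives
$$c_S(\mathbf 1_{A\setminus S_0})\le2P/L^2.$$

By Lemma 1, it remains to bound $c_{S_0}(\mathbf 1_{A\cap S_0})$. Projecting $\Phi$ injectively onto $r$ coordinates preserves costs, so assume $S_0\subseteq[q]^r$. With $\kappa$ from Lemma 2, set
$$M_*=P^{\kappa/4},\qquad D=\Big\lfloor\frac{\kappa L}{8\log(2q)}\Big\rfloor.$$
We may assume $|S_0|>M_*$, since otherwise singletons suffice.

**Cells.** For $x\in S_0$, find the least $i$ such that at most $M_*$ points of $S_0$ share the first $i$ coordinates of $x$. Call these points a *cell of depth $i$*. The cells partition $S_0$.

A cell is one of at most $q$ parts of a prefix class with more than $M_*$ points. So there are at most $qP/M_*$ cells at each depth. Set aside the cells with fewer than $\sqrt{M_*}$ points. Together they contain at most $rqP/\sqrt{M_*}=o(P/L^2)$ points.

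**Stacks.** Group the other cells by their depth $i$ and their exact size $M$. There are at most $rM_*$ groups. For a given group, let $B$ be the projection of all of $S_0$ onto the first $i$ coordinates.

While at least $P^{1-\kappa}$ cells of the group remain, apply Lemma 2 to their prefixes. It gives $D$ cells whose prefixes are affinely independent and form a flat of $B$. Remove these cells, and let $G$ be their union.

The set $G$ is a flat of $S_0$. It is also a $(D,M)$-stack, because the barycentric coordinates of the prefix are affine functions. We have $D\le\log\sqrt{M_*}\le\log M$, and each layer has aspect ratio at most $q\sqrt r\le\sqrt M$. Lemma 1 and Proposition 4, with $\varepsilon=1/2$, give
$$c_{S_0}(\mathbf 1_{A\cap G})\le\frac{C\,|G|}{D\log M}=O_q\Big(\frac{|G|}{L^2}\Big).$$
The stacks are disjoint, so their total cost is $O_q(P/L^2)$.

The cells left over in all groups contain at most $rM_*^2P^{1-\kappa}=o(P/L^2)$ points. We handle these, and the points set aside earlier, as singletons. Altogether $c_S(f)=O_q(P/L^2)$. ∎

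## Appendix D: Proofs of the Lower Bounds

**Fact 3** (Cover [10]). *Affine halfspaces induce at most $2P^d$ subsets of a set of at most $P$ points in $\mathbb R^d$.*

**Proof of Proposition 3.** There are at most $(2P^d)^K$ choices for the sets $\{x\in S:\ell_k(x)>0\}$. Fix one such choice. For either activation, $F$ is then an affine function of the $K(d+1)$ features $\mathbf 1\{\ell_k(x)>0\}\,(1,x)$. By Fact 3 it classifies at most $2P^{K(d+1)}$ labelings. Hence $2^P\le2P^{(2d+2)K}$, which is the claim. ∎

**Proof of Corollary 2.** For the upper bound, either apply Proposition 1 to each of the $b$ bits or use one pair per point.

For the lower bound, take $P$ points in $\{0,1\}^d$ with $d=\lceil\log_2P\rceil$. Each choice of $K$ threshold units, together with the constant function, spans a subspace of $\mathbb R^P$ of dimension at most $K+1$. This subspace contains at most $2^{b(K+1)}$ label vectors. Therefore $2^{bP}\le(2P^d)^K2^{b(K+1)}$, and
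$$K\ge\frac{b(P-1)}{b+1+d\log_2P}.\qquad∎$$

## References

[1] S.-C. Huang and Y.-F. Huang, "Bounds on the number of hidden neurons in multilayer perceptrons," *IEEE Trans. Neural Networks*, 1991.

[2] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, 1988.

[3] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, "Network size and size of the weights in memorization with two-layers neural networks," *NeurIPS*, 2020.

[4] E. D. Sontag, "Shattering all sets of $k$ points in 'general position' requires $(k-1)/2$ parameters," *Neural Computation*, 1997.

[5] R. Vershynin, "Memory capacity of neural networks with threshold and rectified linear unit activations," *SIAM J. Math. Data Science*, 2020.

[6] S. Rajput, K. Sreenivasan, D. Papailiopoulos and A. Karbasi, "An exponential improvement on the memorization capacity of deep threshold networks," *NeurIPS*, 2021.

[7] G. Vardi, G. Yehudai and O. Shamir, "On the optimal memorization power of ReLU neural networks," *ICLR*, 2022.

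[8] X. Yang and Y. Yang, "Memorization capacity of deep ReLU neural networks characterized by width and depth," arXiv:2603.09589, 2026.

[9] K.-Y. Siu, V. Roychowdhury and T. Kailath, *Discrete Neural Computation: A Theoretical Foundation*. Prentice Hall, 1995.

[10] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, 1965.

[11] A. Sakurai, "Tighter bounds of the VC-dimension of three-layer networks," *World Congress on Neural Networks*, 1993.

[12] P. Baldi and R. Vershynin, "The capacity of feedforward neural networks," *Neural Networks*, 2019.

[13] G. J. Mitchison and R. M. Durbin, "Bounds on the learning capacity of some multi-layer networks," *Biological Cybernetics*, 1989.

[14] R. Monasson and R. Zecchina, "Weight space structure and internal representations: a direct approach to learning and generalization in multilayer neural networks," *Phys. Rev. Lett.*, 1995.

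[15] M. Stojnic, "Lifted RDT based capacity analysis of the 1-hidden layer treelike sign perceptrons neural networks," arXiv:2312.08257, 2023.

[16] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[17] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[18] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, 2020.

[19] D. Kane and T. Tao, "A bound on partitioning clusters," *Electronic J. Combinatorics*, 2017.

[20] X. Shao, "Additive energies of subsets of discrete cubes," *Proc. Royal Soc. Edinburgh A*, 2024.

[21] O. Goldreich, H. Karloff, L. J. Schulman and L. Trevisan, "Lower bounds for linear locally decodable codes and private information retrieval," *Computational Complexity*, 2006.

[22] B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff, "Fractional Sylvester–Gallai theorems," *PNAS*, 2013.
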